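\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\textbf{Stable redistribution: floors and ceilings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A redistribution rule is stable if it finds nothing to correct in its own outcome. Together with linearity requirements, stability is known to lead to laissez-faire or to rules that disregard individual incomes. We drop linearity. With non-negative incomes, positive needs and a variable population, we characterize all stable rules that satisfy equal treatment of equals, continuity, no transfer paradox, and consistency for self-financing groups. They raise incomes to a floor and lower them to a ceiling, except that subsidies may be graduated where the ceiling stays fixed, and taxes where the floor does. If incomes and needs can also be rescaled separately, what remains is laissez-faire and a two-parameter family that caps the ratio between the highest and the lowest equivalized income. Proportional redistribution is an extreme member of that family.
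\end{abstract}

\newpage

\section{Introduction}
A principle of distributive justice should approve of the distribution it brings about. If it asked for new transfers as soon as its own had been made, it could hardly claim that the first round had produced a just outcome. This requirement is called \textit{stability}. Familiar compromises fail it. For instance, a flat tax of one half that finances a basic income asks for more redistribution each time it is applied to unequal incomes.

The literature suggests that stability leaves no room for compromise at all. \citet{MM2022} combine it with equal treatment of equals and additivity, and obtain only laissez-faire and full redistribution. \citet{MM2025}, which is our starting point, let agents differ in needs. They combine stability with \textit{no advantageous transfer} and some basic conditions, and obtain only laissez-faire and redistribution in proportion to needs.\footnote{That result concerns three or more agents, as no advantageous transfer is vacuous with two. \citet{Algaba2026} find another dichotomy of this kind for intergenerational transfers.} Thus, society must either respect every difference in income or erase them all. But each of these results rests on an axiom that makes the rule affine in individual incomes. What do stable rules look like when no such axiom is imposed?

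We answer this question for non-negative incomes, positive needs, and societies of any finite size. Besides stability, we keep \textit{equal treatment of equals} and \textit{continuity}. We add \textit{no transfer paradox} (nobody gains by giving income away) and a weak form of \textit{consistency} (a group that neither pays to the others nor receives from them would get the same allocation on its own). Laissez-faire and proportional redistribution satisfy all five axioms.

Our main result is that the five axioms characterize what we call \textit{corridor rules}. Such a rule sets a floor and a ceiling for each level of need, raises low incomes to the floor, lowers high incomes to the ceiling, and leaves the rest alone. Floor and ceiling move together until the budget balances. There is one further degree of freedom: over a range in which the floor stays fixed, taxes may be graduated, and over a range in which the ceiling stays fixed, subsidies may be. No axiom mentions floors, ceilings, or inequality.

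Our second result adds that incomes and needs can be rescaled separately. The rule is then laissez-faire, or it is described by two numbers. One is the elasticity of an equivalence scale. The other is the largest tolerated ratio $k$ between two equivalized incomes. We call these rules \textit{Platonic}, after the proposal in the \textit{Laws} (744d--e) that no citizen own more than a fixed multiple of a guaranteed minimum. Our third result adds a dummy axiom and no advantageous transfer, the latter only among net contributors. This makes the scale proportional to needs. The resulting family runs from proportional redistribution ($k=1$) to laissez-faire ($k\to\infty$). The two rules of \citet{MM2025} are therefore the two ends of a continuum.

The closest earlier result is that of \citet{CM2021}. For two agents without needs, they show that continuity, no transfer paradox and stability characterize \textit{threshold rules}. Our theorem carries the impartial case of theirs to any number of agents, with needs, by way of consistency. It is also a counterpart of the representation of consistent claims rules by \citet{Young1987}, extended to general types by \citet{Kaminski2006}. Those theorems do not apply here. They impose consistency on groups whatever their total award, whereas a group with a non-zero net transfer does not define a redistribution problem at all. Floors and ceilings have appeared as equilibrium outcomes of voluntary giving \citep{Arrow1981,BBP2017}, and in the taxation rules of \citet{CM2017}. They are defended directly by sufficientarians and limitarians \citep{Frankfurt1987,Robeyns2017}. Here they follow from operational axioms.

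Section~\ref{model} presents the model, the axioms and the rules. Section~\ref{main} states the characterizations. Section~\ref{further} gives some consequences and shows that the five axioms are independent. Section~\ref{conclusion} concludes. The proofs are in the Appendix.

\section{The model}\label{model}
Potential \textbf{agents} are indexed by the positive integers. A \textbf{problem} consists of a non-empty finite set $N$ of agents, a profile of \textbf{incomes} $y\in\mathbb{R}^N_+$, and a profile of \textbf{needs} $z\in\mathbb{R}^N_{++}$. We write $Y$ and $Z$ for aggregate income and need. For $N'\subset N$, we write $y_{N'}$, $z_{N'}$ for the restricted profiles and $Y_{N'}$, $Z_{N'}$ for their sums. An \textbf{allocation} is a vector $x\in\mathbb{R}^N_+$ with $\sum_{i\in N}x_i=Y$. A \textbf{rule} $R$ assigns an allocation $R(y,z)$ to each problem.\footnote{\citet{MM2025} also allow negative incomes and null needs. A rule on their domain restricts to ours provided it never turns non-negative incomes into debts.} \textbf{Laissez-faire} is the rule $R_i(y,z)=y_i$, and \textbf{proportional redistribution} is the rule $R_i(y,z)=z_iY/Z$.

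Our first three axioms are taken from \citet{MM2025}.

\medskip
\textbf{Equal treatment of equals}. If $y_i=y_j$ and $z_i=z_j$, then $R_i(y,z)=R_j(y,z)$.

\textbf{Continuity}. For each $N$, $R$ is continuous in $(y,z)$.

\textbf{Stability}. For each problem, $R(R(y,z),z)=R(y,z)$.
\medskip

The fourth is used by \citet{Ju2007} and \citet{CM2021}. Read backwards, it also says that receiving a gift does no harm.

\medskip
\textbf{No transfer paradox}. If $y'$ is obtained from $y$ by a transfer of income from $i$ to another agent, then $R_i(y',z)\le R_i(y,z)$.
\medskip

The fifth applies the consistency principle \citep[e.g.,][]{Thomson2012} to self-financing groups only.

\medskip
\textbf{Consistency}. If $N'\subset N$ is non-empty and $\sum_{i\in N'}R_i(y,z)=Y_{N'}$, then $R_i(y_{N'},z_{N'})=R_i(y,z)$ for each $i\in N'$.
\medskip

We call these five the \textbf{basic axioms}. We now define the rules they lead to.

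A \textbf{schedule} is a function $f:\mathbb{R}_+\times\mathbb{R}_{++}\to[0,\infty]$ that is non-decreasing in its first argument. It gives the final income $f(a,c)$ of an agent with income $a$ and need $c$. It \textbf{balances} a problem if $\sum_{i\in N}f(y_i,z_i)=Y$.\footnote{An infinite value just means that the schedule cannot be used when such an agent is present.} It is \textbf{two-sided} if $f(a,c)>a$ at some point and $f(a,c)<a$ at another. It is a \textbf{corridor} if
$$
f(a,c)=\med\{\ell(c),\,a,\,u(c)\},
$$
where $\med$ denotes the median, and the \textbf{floor} $\ell$ and the \textbf{ceiling} $u$ satisfy $0\le\ell\le u\le\infty$.

\medskip
\textbf{Corridor rules}. There is a set $\mathcal F$ of schedules such that:
\begin{itemize}
\item[(C1)] any two members are ordered pointwise, and the values the members take at any given point form an interval;
\item[(C2)] each two-sided member is continuous;
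\item[(C3)] each member is a corridor, or lies between two corridors in $\mathcal F$ that have the same floor or the same ceiling;
\item[(C4)] each problem is balanced by some $f\in\mathcal F$, and $R_i(y,z)=f(y_i,z_i)$ for each $i\in N$.
\end{itemize}
By (C1), all members that balance a problem give the same allocation. The following family is a special case.

\medskip
\textbf{Platonic rules}. For $k\in[1,\infty)$ and $\theta\in\mathbb{R}$,
$$
R^{k,\theta}_i(y,z)=\med\{\lambda z_i^\theta,\ y_i,\ k\lambda z_i^\theta\},
$$
where $\lambda\ge0$ is such that these amounts add up to $Y$.
\medskip

Here $z_i^\theta$ is an equivalence scale with constant elasticity \citep{Buhmann1988}. After redistribution, no equivalized income $x_i/z_i^\theta$ exceeds $k$ times another. The rule $R^{1,1}$ is proportional redistribution, and $R^{1,0}$ is full redistribution. For an intermediate case, take $k=4$ and equal needs. Then incomes $(0,1,5,11)$ become $(2,2,5,8)$.

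\section{The main results}\label{main}

\begin{theorem}\label{thm1}
A rule satisfies equal treatment of equals, continuity, stability, no transfer paradox and consistency if and only if it is a corridor rule.
\end{theorem}

Theorem~\ref{thm1} makes two assertions. First, the rest of society affects an agent only through the position of a schedule in a single ordered list. Second, each schedule in the list is a corridor, unless it lies in a stretch where the floor or the ceiling does not move.

The latter exception is needed. Consider the rule that is proportional when $Y\le Z$, and otherwise gives $z_i+\mu\max\{y_i-z_i,0\}$, with $\mu\in[0,1]$ chosen to balance the budget. Once needs can be met, it guarantees them and finances the guarantee with a flat tax on income above needs. It is a corridor rule. The schedules with $\mu=0$ and $\mu=1$ are corridors with the same floor, but those in between are not corridors.

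That rule treats needs as an absolute poverty line. Laissez-faire and proportional redistribution do not, as they satisfy both of the following axioms.

\medskip
\textbf{Homogeneity}. For each problem and each $\rho>0$, $R(\rho y,\rho z)=\rho R(y,z)$.

\textbf{Relativity of needs}. For each problem and each $\rho>0$, $R(y,\rho z)=R(y,z)$.

\begin{theorem}\label{thm2}
A rule satisfies the basic axioms, homogeneity and relativity of needs if and only if it is laissez-faire or a Platonic rule.
\end{theorem}

A society that accepts these axioms and rejects laissez-faire has just two decisions to make: how much needs count, and how wide a spread of incomes it tolerates.

The two remaining axioms of \citet{MM2025} settle the first decision. As our needs are positive, we state dummy as a limit. We require no advantageous transfer only among agents who pay.

\medskip
\textbf{Dummy}. $R_i(y,z)\to0$ as $(y_i,z_i)\to(0,0)$, the data of the other agents being fixed.

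\textbf{No advantageous transfer among contributors}. Let $(y,z)$ and $(y',z')$ agree outside $N'\subset N$, with $Y_{N'}=Y'_{N'}$ and $Z_{N'}=Z'_{N'}$. If $R_i(y,z)<y_i$ and $R_i(y',z')<y'_i$ for each $i\in N'$, then $\sum_{i\in N'}R_i(y,z)=\sum_{i\in N'}R_i(y',z')$.

\begin{theorem}\label{thm3}
A rule satisfies the axioms of Theorem~\ref{thm2}, dummy, and no advantageous transfer among contributors if and only if it is laissez-faire or $R^{k,1}$ for some $k\ge1$.
\end{theorem}

The original axiom of no advantageous transfer applies to all groups, and it removes every $k>1$. Indeed, with equal needs, $R^{k,1}$ leaves $(k,k,1)$ unchanged, whereas at $(2k,0,1)$ it gives the third agent $(2k+1)/(k+2)>1$. Within this family, then, the dichotomy of \citet{MM2025} is due entirely to reallocations that involve agents who do not pay.

\section{Further insights}\label{further}
Given a rule and a profile of needs, call an income profile $x$ \textbf{acceptable} if $R(x,z)=x$. Stability only says that outcomes are acceptable. With the other axioms, much more follows.

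\begin{proposition}\label{prop1}
Let $R$ satisfy the basic axioms.
\begin{itemize}
\item[(i)] A profile is acceptable if and only if its restriction to each pair of agents is.
\item[(ii)] $R(y,z)$ minimizes $\sum_{i\in N}|x_i-y_i|$ among acceptable allocations $x$.
\item[(iii)] When agents arrive, leave, or change their incomes or needs, those who stay with unchanged data all weakly gain or all weakly lose.
\item[(iv)] At each problem, either any two net recipients with the same need end up with the same income, or any two net contributors with the same need do.
\end{itemize}
\end{proposition}

By (i), acceptability is a matter of pairwise comparisons. By (ii), the rule moves as little money as its own standard allows. Statement (iii) is a strong solidarity property, although no such axiom was imposed. Statement (iv) gives the price of the axioms: the schedule in force has a marginal rate of one hundred percent on at least one side.

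\begin{proposition}\label{prop2}
The five basic axioms are logically independent.
\end{proposition}

\section{Conclusion}\label{conclusion}
Stability does not force a choice between laissez-faire and proportional redistribution. Under our other four axioms, it determines the form of the compromise: a floor, a ceiling, and graduated transfers on one side only where the bound on the other side is fixed. If incomes and needs can be rescaled separately, the compromise is a maximum ratio between equivalized incomes.

The proof of Theorem~\ref{thm1} is unchanged if needs range over any convex subset of a Euclidean space. It thus covers multidimensional needs, as well as the model without needs. It does use non-negative incomes and arbitrarily large populations. We have not classified the rules for problems with debts, or for a fixed population.

\section*{Appendix}
We begin with five lemmas, in which $R$ satisfies the basic axioms.

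A \textbf{type} is a pair $t=(y_t,z_t)\in T=\mathbb{R}_+\times\mathbb{R}_{++}$. We write $t[a]$ for the type $(a,z_t)$, always with $a\in\mathbb{R}_+$. A \textbf{society} is a non-empty finite multiset of types. We use additive notation: $ps+qt$ has $p$ agents of type $s$ and $q$ of type $t$, and $mA$ consists of $m$ copies of $A$. Sums over a society count multiplicities.

Merge several copies of a problem on disjoint populations. By equal treatment of equals, each copy is self-financing, so by consistency it keeps its allocation. Hence the rule is anonymous and invariant under replication \citep[compare][]{CT2002}. We may therefore write $x_A(t)$ for the final income of type $t$ in society $A$, and $\tau_A(t)=x_A(t)-y_t$ for its transfer. Type $t$ \textbf{receives} if $\tau_A(t)>0$ and \textbf{pays} if $\tau_A(t)<0$. For a finite $S\subset T$, let
$$
\Gamma(S)=\{(\tau_A(t))_{t\in S}: A\text{ contains every type in }S\}\subset\mathbb{R}^S.
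$$

\begin{lemma}\label{L1}
\begin{itemize}
\item[(a)] If every type of $B$ occurs in $A$ and $\sum_{t\in B}\tau_A(t)=0$, then $x_B=x_A$ on $B$.
\item[(b)] $\Gamma(S)$ is path-connected, and each strictly positive rational vector is orthogonal to at most one of its points.
\item[(c)] If $s,t\in A$ have the same need and $y_s\le y_t$, then $x_A(s)\le x_A(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For large $m$, $B$ is a self-financing group in $mA$.

(b) Replicate two societies containing $S$ until they have the same size. Keep one agent of each type in $S$ fixed, and move the types of the others along segments. By continuity, this gives a path in $\Gamma(S)$. By (a), a point of $\Gamma(S)$ orthogonal to a strictly positive rational $\nu$ is the transfer vector of the society whose types are those of $S$, in proportions $\nu$.

(c) Let an agent of type $t$ give $y_t-y_s$ to one of type $s$. The society is unchanged, and the giver now gets $x_A(s)$. Apply no transfer paradox.
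\end{proof}

Write $s\prec t$ if $s$ receives in the two-agent society $s+t$. This relation is irreflexive and asymmetric. By continuity, it is open in $T\times T$. Note that $s\prec t$ implies $y_t>0$.

\begin{lemma}\label{L2}
\begin{itemize}
\item[(a)] For positive integers $p,q$, type $s$ receives in $ps+qt$ if and only if $s\prec t$.
\item[(b)] If $s\prec t$, $a\le y_s$ and $b\ge y_t$, then $s[a]\prec t[b]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\phi_{pq}(a,b)$ be the pair of final incomes in $p\,s[a]+q\,t[b]$. This map of $\mathbb{R}^2_+$ is continuous, idempotent, and preserves $pa+qb$. By Lemma~\ref{L1}(a), its set $F$ of fixed points does not depend on $(p,q)$. On each segment $L=\{(a,b)\in\mathbb{R}_+^2:pa+qb=c\}$, the set $F\cap L=\phi_{pq}(L)$ is a non-empty closed interval. Thus $s[a]$ receives exactly when $(a,b)$ lies to the left of that interval, and pays exactly when it lies to the right.

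(a) Otherwise, there is a point at which the first type receives for some weights and pays for some other weights. Then $F$ misses a downward-sloping segment joining the vertical axis to that point, and another joining that point to the horizontal axis. This broken line separates the origin from the distant points of $\mathbb{R}^2_+$. But $c\mapsto\phi_{11}(c,c)$ is an unbounded path in $F$ that starts at the origin, a contradiction.

(b) By (a) and the first paragraph, the relatively open set $U=\{(a,b):s[a]\prec t[b]\}$ is closed under moves up and to the left with rational slope. Choose a point of $U$ slightly below and to the right of $(y_s,y_t)$ from which the slope to $(a,b)$ is rational.
\end{proof}

The next lemma says that redistribution stops exactly where $\prec$ ceases to hold.

\begin{lemma}\label{L3}
Let $s,t\in A$.
\begin{itemize}
\item[(a)] If $a\ge x_A(s)$ and $b\le x_A(t)$, then $s[a]\not\prec t[b]$. In particular, if $s\prec t$, then $s$ receives or $t$ pays.
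\item[(b)] If $s$ receives and $t$ pays, then $s[a]\prec t[b]$ for all $a<x_A(s)$ and $b>x_A(t)$. In particular, $s\prec t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By stability, the society of final types has no transfers. By Lemma~\ref{L1}(a), neither has any pair of its types. Apply Lemma~\ref{L2}(b).

(b) \textbf{Step 1}. We show that $s\prec t$. Suppose not. Let $A_c$ be the society $2A$ with one agent of type $t$ replaced by $t[c]$, and lower $c$ from $y_t$. As $t[0]$ cannot pay, there is a first value $c^*$ at which the transfer of $s$, $t$ or $t[c]$ vanishes. Before then, $s$ receives and the other two pay. If $\tau(s)/\tau(t)$ or $\tau(s)/\tau(t[c])$ were rational, Lemmas~\ref{L1}(a) and~\ref{L2} would give $s\prec t$. So these ratios are continuous in $c$ and always irrational. They are therefore constant, and all three transfers vanish at $c^*$. It follows that $\tau_{A_{c^*}}$ sums to zero over $2A$. Lemma~\ref{L1}(a) then gives $\tau_A(s)=0$, a contradiction.

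\textbf{Step 2}. Fix $a<x_A(s)$ and $b>x_A(t)$. In $A$, let one agent of type $t$ give $\delta$ to one of type $s$. Call their new types $t'$ and $s'$. By no transfer paradox,
$$
x(s')\ge x_A(s)>a,\qquad x(t')\le x_A(t)<b.
$$
Let $\delta^*$ be the first $\delta$ at which $\tau(s')$ or $\tau(t')$ vanishes. For $\delta$ slightly below $\delta^*$, Step 1 gives $s'\prec t'$. Moreover, $y_{s'}>a$ if $\tau(s')$ vanishes at $\delta^*$, and $y_{t'}<b$ if $\tau(t')$ does. If both vanish, Lemma~\ref{L2}(b) concludes.

If only one vanishes, $|\tau(s')/\tau(t')|$ tends to $0$ or to $\infty$, so we can choose such a $\delta$ for which it is rational. By Lemma~\ref{L1}(a), some society $B=ps'+qt'$ gives $s'$ and $t'$ these same final incomes. If $y_{s'}\ge a$ and $y_{t'}\le b$, Lemma~\ref{L2}(b) concludes again. Two cases remain.

Suppose $y_{s'}>a$ and $y_{t'}>b$. In $B$, let one agent of type $t'$ give $y_{t'}-b$ to one of type $s'$. The giver now has type $t[b]$ and gets at most $x_B(t')<b$, so she pays. Some type $r$ receives, and $r\prec t[b]$ by Step 1. We cannot have $r=t'$, as Lemma~\ref{L2}(b) would then give $t[b]\prec t[b]$. So $r$ has need $z_s$ and income above $a$. Hence $s[a]\prec t[b]$.

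Suppose $y_{s'}<a$ and $y_{t'}<b$. As $qy_{t'}\ge p\tau_B(s')>a-y_{s'}$, the agents of type $t'$ in $B$ can successively give a total of $a-y_{s'}$ to one agent of type $s'$. She now has type $s[a]$ and gets at least $x_B(s')>a$, so she receives. Some type $r$ pays, and $s[a]\prec r$ by Step 1. As before, $r\ne s'$. So $r$ has need $z_t$ and income below $b$. Hence $s[a]\prec t[b]$.
\end{proof}

We now derive solidarity. The idea of using replicas to exclude opposite movements comes from \citet{Young1987}. His argument varies the endowment, which is not available here.

\begin{lemma}\label{L4}
For any two societies $A$ and $B$, either $x_A\le x_B$ on all common types, or $x_A\ge x_B$ on all of them.
\end{lemma}
\begin{proof}
Write $\alpha=\tau_A$ and $\beta=\tau_B$. Say that common types $(s,t)$ \textit{cross} if $\alpha_s>\beta_s$ and $\alpha_t<\beta_t$.

\textbf{Step 1}. If $(s,t)$ cross, then $\alpha_s,\alpha_t,\beta_s,\beta_t$ are all non-negative or all non-positive. Indeed, if $\alpha_s>0>\alpha_t$, Lemma~\ref{L3}(b) for $A$ gives $s[x_B(s)]\prec t[x_B(t)]$, against Lemma~\ref{L3}(a) for $B$. Likewise, $\beta_t>0>\beta_s$ is impossible. So $\alpha_s>0$ gives in turn $\alpha_t\ge0$, $\beta_t>0$ and $\beta_s\ge0$. And $\alpha_s\le0$ gives in turn $\beta_s<0$, $\beta_t\le0$ and $\alpha_t<0$.

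\textbf{Step 2}. Suppose every type of $A$ occurs in $B$, and that $(s,t)$ cross. We derive a contradiction when the four numbers are non-negative. The other case follows from the same argument upon changing the sign of all transfers, reversing $\prec$, and exchanging $s$ and $t$.

As $s$ receives in $A$, some type $r$ pays there. If $\beta_r>\alpha_r$ then $(s,r)$ cross, and if $\beta_r<\alpha_r$ then $(r,t)$ cross. Both contradict Step 1. Thus $\alpha_r=\beta_r<0$, and Lemma~\ref{L3}(b) gives $s\prec r$ and $t\prec r$. From now on we regard $\alpha$ and $\beta$ as points of $\Gamma=\Gamma(\{s,t,r\})$. They are linearly independent, and $0\notin\Gamma$ by Lemma~\ref{L3}(a). These facts are symmetric in $(s,\alpha)$ and $(t,\beta)$, so we may assume $t\not\prec s$. Both points are orthogonal to the strictly positive vector $\nu^*$ given by
$$
\nu^*_t=1,\qquad \nu^*_s=\frac{\beta_t-\alpha_t}{\alpha_s-\beta_s},\qquad \nu^*_r=\frac{\nu^*_s\alpha_s+\alpha_t}{-\alpha_r}.
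$$

Take a rational $\nu$ with $\nu_t=1$, $\nu_s>\nu^*_s$ and $0<\nu_r<\nu^*_r$. Let $\omega\in\Gamma$ be the transfer vector of the society with types $s,t,r$ in proportions $\nu$. By Lemma~\ref{L3}(b), $s$ cannot pay and $r$ cannot receive in it. By Lemma~\ref{L3}(a), $\omega_s$ and $\omega_r$ are not both zero. Hence
$$
\omega\cdot\nu^*=\omega\cdot(\nu^*-\nu)<0.
$$

As $\Gamma$ is path-connected, any two of its points are joined by an arc (an injective path). Take an arc from $\alpha$ to $\beta$, and follow an arc from $\omega$ towards $\alpha$ up to its first point $\gamma$ on the former. Any two of $\alpha,\beta,\omega$ are then joined by an arc in $\Gamma$ through $\gamma$. Consequently:
\begin{quote}
$(*)$ If a strictly positive vector $\nu$ has inner products of the same strict sign with two of $\alpha,\beta,\omega$, then $\gamma\cdot\nu$ does not have the opposite strict sign.
\end{quote}
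Otherwise, a nearby rational vector would be orthogonal to two distinct points of that arc, against Lemma~\ref{L1}(b).

Apply $(*)$ to $\nu^*+\varepsilon d$ for small $\varepsilon>0$. Choosing $d$ with $\alpha\cdot d>0$ and $\beta\cdot d>0$, and letting $\varepsilon\to0$, we get $\gamma\cdot\nu^*\ge0$. Next, for any $d$ with $\alpha\cdot d<0$, the pair $\alpha,\omega$ gives $\gamma\cdot(\nu^*+\varepsilon d)\le0$, and so $\gamma\cdot d\le0$. Therefore $\gamma$ is a multiple of $\alpha$. Likewise, it is a multiple of $\beta$. Thus $\gamma=0$, which contradicts $0\notin\Gamma$.

\textbf{Step 3}. For arbitrary $A$ and $B$, let $C=A+B$. Say that $\sum_{t\in A}\tau_C(t)\ge0\ge\sum_{t\in B}\tau_C(t)$. By Step 2, $x_C\ge x_A$ on $A$ and $x_C\le x_B$ on $B$. So $x_A\le x_B$ on the common types.
\end{proof}

We next construct the schedules. Call $f:S\to[0,\infty]$ \textbf{admissible} on $S\subset T$ if, for all $s,t\in S$ (possibly equal):
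\begin{itemize}
\item[(A1)] for all real $a<f(s)$ and $b>f(t)$, some society containing $s$ and $t$ has $x(s)>a$ and $x(t)<b$;
\item[(A2)] no society containing $s$ and $t$ has $x(s)>f(s)$ and $x(t)<f(t)$.
\end{itemize}
Both conditions are closed in the product topology. By Lemma~\ref{L4}, each $x_A$ is admissible on the types of $A$. A \textbf{state} is a function that is admissible on $T$ and finite somewhere. A \textbf{state of $A$} is one that equals $x_A$ on $A$.

\begin{lemma}\label{L5}
\begin{itemize}
\item[(a)] Any two functions admissible on $S$ are ordered pointwise on $S$.
\item[(b)] Each society has a state.
\item[(c)] If $f,g$ are states and $f(t)<c<g(t)$, then some society, and hence some state, gives $t$ exactly $c$.
\item[(d)] Each state $f$ is a schedule, and Lemma~\ref{L3} holds for all $s,t\in T$ with $f$ in place of $x_A$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $f(s)>g(s)$ and $f(t)<g(t)$, then (A1) for $f$ yields a society that violates (A2) for $g$.

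(b) By compactness of $[0,\infty]^T$, it suffices to extend $x_A$ admissibly to each finite set $S$ containing the types of $A$. We use induction on the size of the set $D$ of additional types. The case $D=\emptyset$ was noted above. Otherwise, let $g$ be a limit point of $x_{mA+D}$ as $m\to\infty$. It is admissible on $S$. The agents in $D$ cannot pay more than their incomes, so $\sum_{t\in A}g(t)\le\sum_{t\in A}y_t$. By (a), $g\le x_A$ on $A$. If equality holds, we are done.

If not, the total paid by $mA$ is unbounded along the subsequence, so $g(r)=\infty$ for some $r\in D$. By induction, let $f$ be an admissible extension of $x_A$ to $S\setminus\{r\}$. By (a), $f\ge g$ there. Set $f(r)=\infty$. For a pair $(r,t)$, (A2) is vacuous and (A1) follows from (A1) for $g$. For a pair $(s,r)$, (A1) is vacuous and (A2) follows from (A2) for $g$. So $f$ is admissible on $S$.

(c) By (A1) for $f$ at $(t,t)$, some society gives $t$ less than $c$. By (A1) for $g$ at $(t,r)$, where $g(r)<\infty$, some society gives $t$ more than $c$. Finally, $\Gamma(\{t\})$ is an interval.

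(d) Monotonicity in income follows from (A1) and Lemma~\ref{L1}(c). Let $a\ge f(s)$ and $b\le f(t)$. If $s[a]\prec t[b]$, then $s[a+\varepsilon]\prec t[b-\varepsilon]$ for some $\varepsilon>0$. By (A1), some society has $x(s)<a+\varepsilon$ and $x(t)>b-\varepsilon$, against Lemma~\ref{L3}(a). Now let $f(s)>\max\{y_s,a\}$ and $f(t)<\min\{y_t,b\}$. By (A1), some society satisfies the same inequalities, so $s[a]\prec t[b]$ by Lemma~\ref{L3}(b).
\end{proof}

\subsection*{Proof of Theorem \ref{thm1}}
We first show that a corridor rule satisfies the axioms. \emph{Equal treatment of equals} is clear. So is \emph{consistency}, as the schedule in force also balances any self-financing group.

\emph{Stability}. Let $f$ balance a problem, and take corridors $g\le f\le h$ as in (C3), with $g=h=f$ if $f$ is a corridor. If they share their ceiling, each final income lies between the floor and the ceiling of $g$. Then $g$ balances the new problem without transfers. If they share their floor, the same holds for $h$.

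\emph{No transfer paradox}. Let $f$ and $f'$ be the schedules before and after $i$'s gift. If $f'\le f$, agent $i$ gets weakly less. If $f'\ge f$, all other agents get weakly more, so again $i$ gets weakly less.

\emph{Continuity}. Let problems with types $t_i^m$ converge to a problem with types $t_i=(y_i,z_i)$, and let $f_m$ and $f$ balance them. Suppose $f$ is continuous. The vectors $(f(t_i^m))_i$ and $(f_m(t_i^m))_i$ are ordered, and both sums tend to $Y$. So both vectors tend to $(f(t_i))_i$.

Suppose $f$ is not continuous. By (C2), it is not two-sided, so $R(y,z)=y$. Say that $f$ never lowers an income, the other case being symmetric. If the allocations do not tend to $y$, there are $i$, $j$ and $\varepsilon>0$ such that, along a subsequence,
$$
f_m(t_i^m)>y_i+\varepsilon,\qquad f_m(t_j^m)<y_j-\varepsilon.
$$
In particular, $\mathcal F$ has a two-sided member $g_0$, and $g_0\le f$. If $g_0(t_j)>y_j-\varepsilon$, let $g=g_0$. Otherwise, (C1) gives $g\in\mathcal F$ with $g(t_j)=y_j-\varepsilon/2$, so that $g_0\le g\le f$. In both cases $g$ is two-sided, hence continuous, with $g(t_i)\le y_i$ and $g(t_j)>y_j-\varepsilon$. For large $m$, then, $g$ and $f_m$ are not ordered, against (C1).

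\medskip
Conversely, let $R$ satisfy the axioms, and let $\mathcal F$ be the set of all states. Lemma~\ref{L5} gives (C1) and (C4).

\textbf{Step 1: (C2)}. Let $f$ be a state with $f(r)<y_r$ and $f(r')>y_{r'}$, and let $t\in T$. Let $c>f(t)$ be real. We claim that some society $A$ containing $t$ has $x_A(t)<c$, and $x_A(w)>f(w)$ for some $w\in A$. If some society gives $t$ more than $f(t)$, Lemma~\ref{L5}(c) provides $A$ with $f(t)<x_A(t)<c$, and we take $w=t$. Otherwise, take $A=mr+t$ and $w=r$. Then $x_A(t)\le f(t)<c$, and $x_A(r)\ge y_r-c/m>f(r)$ for large $m$.

In $2A$, replace one agent of type $t$ by one of a nearby type $t'$. By continuity, $x(t')<c$ and $x(w)>f(w)$. By (A2), $f(t')\le x(t')<c$. So $f$ is upper semicontinuous. Lower semicontinuity follows by reversing the inequalities. In the second alternative one takes $A=mr'+t$, where $x_A(r')\le y_{r'}+y_t/m<f(r')$ for large $m$.

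\textbf{Step 2: (C3)}. If a schedule $f$ gives $f(t[0])$ to each type $t$ that receives, and $\sup_a f(t[a])$ to each type $t$ that pays, then it is a corridor. So a state $f$ that is not a corridor falls under one of two cases.

\emph{Case 1}. There are a type $s$ and a number $a$ such that $g=f$ satisfies
\begin{equation}\label{w1}
\max\{y_s,\,g(s[0])\}<a<g(s).
\end{equation}
Let $u(c)=\inf\{b:s[a]\prec(b,c)\}$, with $\inf\emptyset=\infty$. By Lemma~\ref{L5}(d), each state $g$ satisfying \eqref{w1} also satisfies
\begin{equation}\label{b1}
\min\{y_t,u(z_t)\}\le g(t)\le u(z_t)\quad\text{for all }t\in T.
\end{equation}
Indeed, the upper bound is Lemma~\ref{L3}(a) for the pair $(s[0],t)$. The lower bound is trivial unless $t$ pays, and then it is Lemma~\ref{L3}(b) for $(s,t)$. Furthermore, $u$ is finite somewhere: by (A1), some society gives $s$ more than $a$, someone pays in it, and Lemma~\ref{L3}(b) applies.

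Let $I$ be the set of functions that are admissible on $T$ and satisfy \eqref{b1}. It is a compact, totally ordered set of states that contains $f$. So it has a least and a greatest element. It suffices to show that both are corridors with ceiling $u$.

Each $h\in I$ has $\sup_b h(t[b])=u(z_t)$ for all $t$, and gives $u(z_t)$ to each $t$ that pays. So either $h$ is a corridor with ceiling $u$, or it satisfies \eqref{w1} for some pair, which we now call $(s,a)$. In the latter case, the function that this pair defines is again $u$, because \eqref{b1} identifies it as the supremum of $h$ over incomes. Hence every state satisfying \eqref{w1} for this pair belongs to $I$. We show that $h$ is then neither least nor greatest.

A state of the one-agent society $s$ gives $s$ the amount $y_s<a$. By Lemma~\ref{L5}(c), some state $g$ has $a<g(s)<h(s)$. As $g\le h$, it satisfies \eqref{w1}. So $h$ is not least. Next, take $t$ with $y_t>u(z_t)$, and a state $g_0$ of the one-agent society $t$. Then $g_0\ge h$ and $g_0\notin I$, so $g_0(s[0])\ge a$. By Lemma~\ref{L5}(c), some state $g$ has $h(s[0])<g(s[0])<a$. As $g\ge h$, it satisfies \eqref{w1}. So $h$ is not greatest.

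\emph{Case 2}. There are types $t,t'$ with the same need, and a number $b$, such that $g=f$ satisfies
\begin{equation}\label{w2}
g(t)<b<\min\{y_t,\,g(t')\}.
\end{equation}
Let $\ell(c)=\sup\{a:(a,c)\prec t[b]\}$, with $\sup\emptyset=0$. By Lemma~\ref{L5}(d), applied to $(s,t')$ and to $(s,t)$, each state satisfying \eqref{w2} also satisfies
\begin{equation}\label{b2}
\ell(z_s)\le g(s)\le\max\{y_s,\ell(z_s)\}\quad\text{for all }s\in T.
\end{equation}
In particular, $\ell(z_t)$ is finite. Also, $\ell$ is positive somewhere, as some society gives $t$ less than $b$ and someone receives in it.

The functions that are admissible on $T$ and satisfy \eqref{b2} form a compact, totally ordered set $I$ of states that contains $f$. Each $h\in I$ has $h(s[0])=\ell(z_s)$ for all $s$, and gives $\ell(z_s)$ to each $s$ that receives. So either $h$ is a corridor with floor $\ell$, or it satisfies \eqref{w2} for some triple $(t,t',b)$, which again defines $\ell$. Suppose the latter. A state of the one-agent society $t$ and Lemma~\ref{L5}(c) give a state $g\ge h$ with $h(t)<g(t)<b$. Next, take $s$ with $y_s<\ell(z_s)$, and a state $g_0$ of the one-agent society $s$. Then $g_0\le h$ and $g_0\notin I$, so $g_0(t')\le b$. Lemma~\ref{L5}(c) gives a state $g'\le h$ with $b<g'(t')<h(t')$. Both $g$ and $g'$ satisfy \eqref{w2}, so $h$ is neither greatest nor least in $I$. Hence $f$ lies between two corridors with floor $\ell$. \qed

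\subsection*{Proof of Theorem \ref{thm2}}
Laissez-faire is generated by the single corridor with $\ell=0$ and $u=\infty$. The corridors defining a Platonic rule are continuous and non-decreasing in $\lambda$, and the total they allocate runs from $0$ to $\infty$. So all these rules are corridor rules. They clearly satisfy homogeneity and relativity of needs.

Conversely, let $R$ satisfy the axioms. By continuity, it suffices to consider positive incomes.

\textbf{Step 1}. If $s\prec t$ and $s'\prec t'$, then $s\prec t'$ or $s'\prec t$. That is, $\prec$ is an interval order \citep{Fishburn1970}. To see this, consider $s+t+s'+t'$. By Lemma~\ref{L3}(a), $s$ receives or $t$ pays, and $s'$ receives or $t'$ pays. If both $s$ and $s'$ receive, then $t$ or $t'$ pays. If both $t$ and $t'$ pay, then $s$ or $s'$ receives. In all cases, either $s$ receives and $t'$ pays, or $s'$ receives and $t$ pays. Apply Lemma~\ref{L3}(b).

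\textbf{Step 2}. For a type with positive income, let $\hat t=(\log y_t,\log z_t)$. By homogeneity and relativity of needs, there is an open set $H\subset\mathbb{R}^2$ such that $s\prec t$ if and only if $\hat t-\hat s\in H$. Note that $0\notin H$. If $H$ is empty, $R$ is laissez-faire by Lemma~\ref{L3}(b). Assume it is not.

If $v_1+v_2=v_3+v_4$, there are types with $\hat t-\hat s=v_1$, $\hat t'-\hat s'=v_2$, $\hat t'-\hat s=v_3$ and $\hat t-\hat s'=v_4$. By Step 1, if $v_1,v_2\in H$ then $v_3\in H$ or $v_4\in H$. Taking $v_3=v_4$ shows that $H$ is closed under midpoints. Taking $v_1=v_2$ shows the same for its complement. As $H$ is open and its complement is closed, both are convex. So $H$ is an open half-plane.

Membership in $H$ depends on the income coordinate. Suppose not, and consider two agents with incomes $(1,1)$. For needs such that the first agent receives, Lemma~\ref{L3}(a) forces the allocation $(2,0)$. For needs on the boundary of that region, the first agent does not receive. This contradicts continuity. Using Lemma~\ref{L2}(b) and $0\notin H$, we obtain $\theta\in\mathbb{R}$ and $k\ge1$ such that, for positive incomes,
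$$
s\prec t\iff y_t/z_t^\theta>k\,y_s/z_s^\theta.
$$

\textbf{Step 3}. Let $A$ have positive incomes, and put $e(t)=x_A(t)/z_t^\theta$. If $s$ receives and $t$ pays, Lemma~\ref{L3}(b) gives $e(t)\ge ke(s)>0$. In particular, all final incomes are positive, and Lemma~\ref{L3}(a) gives $\max e\le k\min e$. Let $\lambda=\min e$. Then $e=\lambda$ for each type that receives, $e=k\lambda$ for each type that pays, and $\lambda\le e\le k\lambda$ for the others. Hence $R=R^{k,\theta}$. \qed

\subsection*{Proof of Theorem \ref{thm3}}
Laissez-faire satisfies both additional axioms. Under $R^{k,1}$ we have $\lambda\le Y/Z$, so $R_i^{k,1}(y,z)\le\max\{y_i,z_iY/Z\}$ and dummy holds. If all members of a non-empty group $N'$ pay, then $\lambda$ solves
$$
k\lambda Z_{N'}+\sum_{i\notin N'}\med\{\lambda z_i,y_i,k\lambda z_i\}=Y.
$$
The left side is strictly increasing in $\lambda$, and the equation is unaffected by reallocations within $N'$. So the group's total $k\lambda Z_{N'}$ is the same in both problems.

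Conversely, by Theorem~\ref{thm2}, we may let $R=R^{k,\theta}$. Take $y=(0,1,1)$ and $z=(1,\sigma,2-\sigma)$. For $\sigma$ near $1$, agents $2$ and $3$ pay, and agent $1$ gets
$$
\frac{2}{1+k\left[\sigma^\theta+(2-\sigma)^\theta\right]}.
$$
By no advantageous transfer among contributors, this is constant. Differentiating the bracket twice at $\sigma=1$ gives $\theta(\theta-1)=0$. If $\theta=0$, the first agent gets $1/(1+k)$ at $y=(0,1)$ whatever her need, which violates dummy. So $\theta=1$. \qed

\subsection*{Proof of Proposition \ref{prop1}}
Statement (i) follows from consistency and Lemma~\ref{L3}(b), and (iii) is Lemma~\ref{L4}.

For (ii), let $x=R(y,z)$ and let $x'$ be an acceptable allocation. If $x'_i<x_i$ for some recipient $i$ and $x'_j>x_j$ for some contributor $j$, then $(x'_i,z_i)\prec(x'_j,z_j)$ by Lemma~\ref{L3}(b), against (i). So under $x'$ either each recipient receives at least as much, or each contributor pays at least as much. The sum in (ii) is twice the total received and also twice the total paid, so (ii) follows.

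For (iv), use (C3). A schedule between two corridors with ceiling $u$ gives $u(z_i)$ to each contributor. A schedule between two corridors with floor $\ell$ gives $\ell(z_i)$ to each recipient. \qed

\subsection*{Proof of Proposition \ref{prop2}}
Each of the following rules violates only the axiom named.
\begin{itemize}
\item \emph{Equal treatment of equals}. Divide $Y$ in proportion to the agents' indices.
\item \emph{Continuity}. Divide $Y$ in proportion to $w(z_i)$, where $w$ is positive and discontinuous.
\item \emph{Stability}. Average laissez-faire and proportional redistribution.
\item \emph{Consistency}. Use proportional redistribution for two agents, and laissez-faire otherwise.
\item \emph{No transfer paradox}. Let $h$ be the odd function with $h(v)=v$ on $[0,1]$ and $h(v)=\max\{2-v,0\}$ for $v\ge1$. Give agent $i$ the amount $\lambda+h(y_i-\lambda)$, with $\lambda\ge0$ balancing the budget. This amount lies between $y_i$ and $\lambda$, is continuous, and is non-decreasing and unbounded in $\lambda$. So the rule is well defined, continuous and consistent, as in the proof of Theorem~\ref{thm1}. Final incomes lie within distance one of $\lambda$, so it is stable. But it maps $(4,0)$ to $(2,2)$ and $(3,1)$ to $(3,1)$. \qed
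\end{itemize}

\end{document}
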